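# A Short Derivation Of The Aráoz–Maffioli Cuts And Facets For Matroidal–Knapsack And Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aráoz and Maffioli gave four families of cuts for the Matroidal–Knapsack problem and obtained facets from them for several small configurations. We show that the four families follow from one inequality, and that each of those facet inequalities is an instance of it.

One short facet criterion replaces their matrix inversions and their twisting step. Two of their facet statements need independence conditions which the original proofs use. We make these explicit and show that they cannot be dropped.

For full-dimensional Matroidal–Knapsack polyhedra the criterion is also necessary.

## 1 Introduction

In a *Matroidal–Knapsack System* a set is independent when it is independent in a given Matroid and its weight does not exceed a given capacity.

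Four families of cuts for these systems were introduced in [1], which we know only through its summary in [2]. In [2] they were stated for general Independent Systems and used to obtain facets. Each configuration there is treated by inverting a matrix, and in one case the cut must first be *twisted* by solving a linear system.

Here we start from a stronger inequality, whose validity is a matter of two cases (Lemma 3.4). The four cuts are linear consequences of it, one Rank Inequality and the bounds. One criterion (Theorem 4.2) then gives the facets of [2], under the independence conditions used in the proofs there. The twisted inequality no longer needs a parity assumption.

Special cases of the inequality are known. Besides those in [2], one is a Rank Inequality lifted in a single variable, in the sense of Padberg [8]. Another ($q=1$ and $m=t-1$ below) occurs for totally-ordered multiple knapsacks among the multi-cover inequalities of Del Pia, Linderoth and Zhu [5, Examples 3 and 6].

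The tools are classical. We use the indirect method for proving facets [7]. Forcing coefficients to be equal along a connected graph is an idea of Chvátal [4], used for Independent Systems by Laurent [6].

Sections 3 and 4 contain the whole derivation. Section 5 only serves to show that the hypotheses are needed.

## 2 Problem Statement And Definitions

An *Independent System* $(E,\mathcal I)$ is a non-empty family $\mathcal I$ of subsets of a finite set $E$, closed under taking subsets. Its *circuits* are the minimal sets outside $\mathcal I$. Its polyhedron $P_{\mathcal I}$ is the convex hull of the characteristic vectors $x^I$, $I\in\mathcal I$. We write $x(A)=\sum_{e\in A}x_e$, and $A+e$, $A-e$ for adding or removing an element.

We denote by $\mathcal M$ the independent sets of a Matroid with rank function $r_{\mathcal M}$. We denote by $\mathcal K=\{I\mid a(I)\le b\}$ a Knapsack System with weights $a\ge0$, and put $\mathcal L=\mathcal M\cap\mathcal K$.

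An independent set $I$ is *tight* for a valid inequality $cx\le c_0$ if $cx^I=c_0$. We use the usual test for facets, with $c\neq0$ and $c_0>0$. Suppose that every equation $wx=w_0$ satisfied by all the tight sets is a multiple of $cx=c_0$. Then the tight sets affinely span that hyperplane. Since the origin lies in the polyhedron and off the hyperplane, the polyhedron is full-dimensional and the inequality is facet inducing. Conversely, a facet of a full-dimensional polyhedron has only one equation, up to multiples.

## 3 Valid Inequalities For $P_{\mathcal I}$

In this section we prove Theorems 3.3 and 3.4 of [2].

**Notation 3.1** Let $(P,Q,S,T)$ be a partition of $E$, with $P$ and $S$ possibly empty, and let $p,q,t$ be the sizes of $P,Q,T$. Let $q_0\in Q$, and let $k$ be an integer with $p<k<p+t$. We put

$$R=P\cup Q,\qquad m=k-p,\qquad u=p-x(P),\qquad v=q-x(Q).$$

Thus $1\le m\le t-1$. At a point $x^I$, the numbers $u$ and $v$ count the elements of $P$ and of $Q$ missing from $I$.

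**Assumption 3.2** The following inequalities are valid for $P_{\mathcal I}$:

(i) $x(P\cup T)\le k$;

(ii) $x(R+e)\le p+q$, for all $e\in T$.

We call the setting of [2] a *configuration*: $\mathcal I=\mathcal L$, $r_{\mathcal M}(P\cup T)=k$, $r_{\mathcal M}(R\cup T)=k+q$, and $R+e$ is a circuit of $\mathcal K$ for every $e\in T$. A configuration satisfies Assumption 3.2, since (i) is a Rank Inequality of $\mathcal M$ and (ii) consists of Circuit Inequalities of $\mathcal K$.

Let $x^o$ have value $1$ on $R-q_0$, value $1-m/t$ at $q_0$, value $m/t$ on $T$ and value $0$ on $S$. It satisfies (i) and (ii) with equality. Given its integer coordinates, these equalities determine it: (ii) gives $x_e=1-x_{q_0}$ on $T$, and then (i) gives $x_e=m/t$. Hence $x^o$ is a fractional vertex of the system formed by (i), (ii) and $0\le x\le1$.

**Theorem 3.3** (Aráoz and Maffioli) Under Assumption 3.2, the following inequalities are valid for $P_{\mathcal I}$ and violated by $x^o$:

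$$x(T)+t\,x(P)+(t-1)x(Q)\le t(p+q)-q, \tag{1}$$

$$x(T)+2x(P)+x(Q)\le k+p+q-1; \tag{2}$$

if $t$ and $k+t(p+q)+q$ are odd,

$$x(T)+\frac{t+1}{2}\,x(R)\le\frac{k+t(p+q)+q-1}{2}; \tag{3}$$

if $t$ and $k+t(p+q)+p$ are even,

$$x(T)+\frac{t+2}{2}\,x(P)+\frac t2\,x(Q)\le\frac{k+t(p+q)+p-2}{2}. \tag{4}$$

All four come from the next inequality.

**Lemma 3.4** Under Assumption 3.2, the following inequality is valid for $P_{\mathcal I}$:

$$x(T)+(m+1)x(P)+m\,x(Q)\le(m+1)p+mq. \tag{5}$$

**Proof:** Inequality (i) says $x(T)-u\le m$, and (5) says $x(T)-u\le m(u+v)$. Take $x=x^I$ with $I\in\mathcal I$. If $u+v\ge1$, then (5) follows from (i). Otherwise $I\supseteq R$, so $x(T)=0$ by (ii), and both sides are zero. □

**Proof of Theorem 3.3:** For $0\le j\le m$, adding (5) and (i) with weights $j/m$ and $1-j/m$ gives

$$x(T)\le m-j+(j+1)u+jv. \tag{6}$$

Substituting $x(P)=p-u$ and $x(Q)=q-v$ turns (1)–(4) into the following upper bounds on $x(T)$.

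| Inequality | Bound on $x(T)$ | $j$ | Bound at $x^o$ |
|---|---|---|---|
| (1) | $tu+(t-1)v$ | $m$ | $m-\frac mt$ |
| (2) | $m-1+2u+v$ | $1$ | $m-1+\frac mt$ |
| (3) | $\frac{m-1}2+\frac{t+1}2u+\frac{t+1}2v$ | $\frac{m+1}2$ | $m-\frac12+\frac m{2t}$ |
| (4) | $\frac{m-2}2+\frac{t+2}2u+\frac t2v$ | $\frac{m+2}2$ | $m-1$ |

The parity conditions say that $m$ and $t$ are both odd in (3) and both even in (4). So $t\ge m+2$ in these two rows, and $m\ge2$ in the last. In every row, therefore, $j\le m$, the constant term is $m-j$, and the coefficients of $u$ and $v$ are at least $j+1$ and $j$. Since $u,v\ge0$, each bound follows from (6).

At $x^o$ we have $u=0$ and $v=m/t$, which gives the last column. Each entry is less than $m=x^o(T)$. □

## 4 Facets For $P_{\mathcal L}$ And $P_{\mathcal K}$

In this section we consider $P'_{\mathcal I}=\{x\in P_{\mathcal I}\mid x_e=0\text{ for all }e\in S\}$ as a polyhedron in $\mathbb R^{R\cup T}$. Its facets extend to facets of $P_{\mathcal I}$ by lifting [7, 8].

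**Notation 4.1** For $f\in R$, let $c_f$ be the coefficient of $x_f$ in (5), that is, $m+1$ on $P$ and $m$ on $Q$. A set $A\subseteq T$ *replaces* $f$ if

$$|A|=c_f\quad\text{and}\quad(R-f)\cup A\in\mathcal I.$$

Let $G$ be the graph on $T$ in which $e$ and $e'$ are adjacent when $\{e,e'\}$ is the symmetric difference of two replacements of the same element.

**Theorem 4.2** Under Assumption 3.2, suppose that $R\in\mathcal I$, that every $f\in R$ has a replacement, and that $G$ is connected. Then $P'_{\mathcal I}$ has dimension $p+q+t$ and (5) is facet inducing for it.

**Proof:** The set $R$ is tight for (5), and so is $(R-f)\cup A$ whenever $A$ replaces $f$. An equation $wx=w_0$ satisfied by all tight sets therefore has

$$w_0=w(R),\qquad w_f=w(A)\ \text{ whenever $A$ replaces $f$}.$$

Comparing two replacements gives $w_e=w_{e'}$ along each edge of $G$, so $w$ has a constant value $\lambda$ on $T$. Then $w_f=\lambda c_f$ for all $f\in R$, and the equation is $\lambda$ times that of (5). □

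We now go through the cases of [2]. In a configuration, adding $Q$ to an $\mathcal M$-independent subset of $P\cup T$ keeps it $\mathcal M$-independent, because $Q$ raises the rank of $P\cup T$ by $q$. Also $R\in\mathcal K$, being a proper subset of a circuit. In particular, $P\in\mathcal M$ implies $R\in\mathcal L$. From now on $T=\{1,\dots,t\}$.

**Polyhedron 4.3** ([2, Polyhedron 4.1]) Take a configuration with $P=\{p_0\}$, $Q=\{q_0\}$ and $k=t$, in which $T\cup Q\in\mathcal K$ and $P\cup T$ is a circuit of $\mathcal L$.

In [2] the set $P\cup T$ is just called a circuit. The proof of Lemma 4.2 there uses it as a circuit of $\mathcal L$.

**Theorem 4.4** ([2, Theorem 4.3]) In Polyhedron 4.3, inequality (1) induces a facet of $P'_{\mathcal L}$.

**Proof:** Here $m=t-1$, so (1) is (5). The sets $P$ and $T$ are proper subsets of the circuit, so $R$ and $T\cup Q$ are in $\mathcal L$. Thus $T$ replaces $p_0$. Every $T-e$ replaces $q_0$, so $G$ is complete and Theorem 4.2 applies. □

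**Example 4.5** ([2, Example 4.4]) Let $T=\{1,2\}$, $P=\{3,4\}$, $Q=\{5,6\}$ and $k=3$. The only circuit of $\mathcal M$ is $P\cup T$, and the Knapsack is $x(T)+2x(R)\le8$. Here $m=1$, so (2) is (5). The set $R$ is independent, $T$ replaces each element of $P$, and both $\{1\}$ and $\{2\}$ replace each element of $Q$. Hence (2) is facet inducing.

**Polyhedron 4.6** ([2, Polyhedron 4.5]) Take a configuration with $P=\{p_0\}$, $Q=\{q_0\}$ and $k=t-1$, in which $\{1,2\}$ is a circuit of $\mathcal M$ and $(T-1)\cup Q\in\mathcal K$. Assume also that $P\cup(T-1)$ is a circuit of $\mathcal L$ and that $P\cup(T\setminus\{2,3\})\in\mathcal L$.

The last two conditions are not printed in the definition in [2]. They hold whenever the points listed in Lemma 4.6 of [2] belong to $P'_{\mathcal L}$, as the proof there requires. Without them the next theorem is false (Example 5.1).

**Theorem 4.7** ([2, Lemma 4.7 and Theorem 4.8], for even $t$) In Polyhedron 4.6, for any $t\ge3$, the inequality

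$$x(T)+(t-1)x_{p_0}+(t-2)x_{q_0}\le2t-3$$

induces a facet of $P'_{\mathcal L}$. For $t=4$ it coincides with (4).

**Proof:** Here $m=t-2$, so the inequality is (5). As in Theorem 4.4, $R\in\mathcal L$, the set $T-1$ replaces $p_0$, and $T\setminus\{1,e\}$ replaces $q_0$ for every $e\in T-1$. Hence $G$ is complete on $T-1$. The replacements $T\setminus\{2,3\}$ and $T\setminus\{1,3\}$ of $q_0$ join $1$ to $2$, so Theorem 4.2 applies. For $t=4$, both this inequality and (4) read $x(T)+3x_{p_0}+2x_{q_0}\le5$. □

The last case has no Matroid.

**Polyhedron 4.8** ([2, Polyhedron 4.9]) Let $t\ge2$, $P=\emptyset$, $Q=\{t+1\}$ and $k=t-1$, with the Knapsack

$$2(x_1+\dots+x_{t-1})+4x_t+2t\,x_{t+1}\le2t+1.$$

**Theorem 4.9** ([2, Theorem 4.11]) In Polyhedron 4.8, inequality (1) induces a facet of $P'_{\mathcal K}$.

**Proof:** For $e\in T$, the sets $T$ and $Q+e$ weigh at least $2t+2$, which gives Assumption 3.2. Again $m=t-1$, so (1) is (5). The sets $R=Q$ and $T-e$ weigh at most $2t$. So $R\in\mathcal K$, every $T-e$ replaces $t+1$, and $G$ is complete. Theorem 4.2 applies. □

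## 5 Necessary Conditions For $P_{\mathcal L}$

In this section we show that the conditions made explicit above cannot be omitted.

**Example 5.1** Let $P=\{p_0\}$ and $Q=\{q_0\}$, with the Knapsack $x(T)+3x_{p_0}+x_{q_0}\le4$. Consider two graphic Matroids, in both of which $q_0$ is a pendant edge.

(a) $t=3$, and the edges $1,2,3,p_0$ form a cycle.

(b) $t=4$, the edges $2,3,4,p_0$ form a cycle, and $1$ is parallel to $2$.

Both are configurations with $k=3$, and their polyhedra are full-dimensional. Case (a) satisfies the conditions of Polyhedron 4.3, except that $P\cup T$ is a circuit of $\mathcal M$ and not of $\mathcal L$. Case (b) satisfies all the conditions printed in [2, Polyhedron 4.5].

In both cases the proposed facet is $x(T)+3x_{p_0}+2x_{q_0}\le5$. This is the sum of the Knapsack inequality and $x_{q_0}\le1$, so it is not facet inducing.

In fact, Theorem 4.2 covers every full-dimensional Matroidal–Knapsack case in which (5) is a facet. To prove this we use Brualdi's symmetric exchange theorem [3], applied to a truncation of the Matroid: if $I\ne J$ are members of $\mathcal M$ of equal size, there are $e\in I\setminus J$ and $e'\in J\setminus I$ such that $I-e+e'$ and $J-e'+e$ are both in $\mathcal M$.

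**Theorem 5.2** Let $\mathcal L$ satisfy Assumption 3.2, and let $P'_{\mathcal L}$ have dimension $p+q+t$. Then (5) is facet inducing for $P'_{\mathcal L}$ if and only if $R\in\mathcal L$, every $f\in R$ has a replacement, and $G$ is connected.

**Proof:** Sufficiency is Theorem 4.2. For necessity, whenever a condition fails we exhibit an equation that holds on all tight sets and is not a multiple of that of (5).

A tight subset of $R\cup T$ satisfies $m(u+v)=x(T)-u\le m$, so $u+v\le1$. It is therefore either $R$ or a set $(R-f)\cup A$ where $A$ replaces $f$. If $R\notin\mathcal L$, take the equation $x(R)=p+q-1$. If some $f$ has no replacement, take $x_f=1$.

Otherwise, let $U\ne T$ be a component of $G$. We claim that $|A\cap U|=|B\cap U|$ for any two replacements $A,B$ of the same $f$, and use induction on $|A\setminus B|$. If $A\ne B$, symmetric exchange between $(R-f)\cup A$ and $(R-f)\cup B$ gives $e\in A\setminus B$ and $e'\in B\setminus A$. By symmetry we may assume $a_{e'}\le a_e$. Then $A'=A-e+e'$ also replaces $f$. Thus $e$ and $e'$ are adjacent in $G$, and $|A'\cap U|=|A\cap U|$. Since $|A'\setminus B|<|A\setminus B|$, the claim follows.

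Let $n_f$ be this common value for $f$. All tight sets satisfy

$$x(U)+\sum_{f\in R}n_fx_f=\sum_{f\in R}n_f.$$

The coefficients of this equation are not constant on $T$, so it is not a multiple of that of (5). □
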